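\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\TV}{\mathrm{TV}}

\title[Hardness of Learning One Hidden Layer Neural Networks]{A Short Proof of the Hardness of Learning One Hidden Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Li, Zadik and Zampetakis proved that weakly learning one hidden layer ReLU networks, under Gaussian inputs and polynomially small Gaussian noise, is as hard as quantumly approximating GapSVP within polynomial factors. We give a simpler proof. It consists of one lemma, which says that a product over two held-out samples turns any weak learner into a distinguisher. Their theorem then follows in a few lines from the hardness of Continuous Learning with Errors (CLWE), which they also use. We further show that this citation can be dropped: an elementary argument leads from the same lemma directly to GapSVP. That reduction is classical and applies to width $d^c$ in dimension $d$, for every constant $c>0$.
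\end{abstract}
\maketitle

\section{Introduction}

Let $f$ be an unknown ReLU network on $\R^d$ with one hidden layer. A learner observes independent pairs $(x_i,f(x_i)+\xi_i)$, where $x_i\sim\cN(0,I_d)$, $\xi_i\sim\cN(0,\sigma^2)$ and $\sigma$ is polynomially small. It \emph{weakly learns} $f$ if it finds a predictor whose mean squared error beats that of the best constant by $1/\poly(d)$. Li, Zadik and Zampetakis \cite{LZZ25} showed that no polynomial-time learner can do this, unless worst-case lattice problems are easy for quantum computers. Their proof passes through an auxiliary learning problem and rests on a deep quantum reduction. This paper is about the following question.
\begin{center}
\emph{How much of this machinery does the hardness result need?}
\end{center}
We show that neither the auxiliary problem nor the quantum reduction is needed.

\subsection{Prior work}
Lattice-based hardness of learning shallow networks goes back to Klivans and Sherstov \cite{KS09}, for specially designed input distributions. Under Gaussian inputs, noiseless learning is cryptographically hard with three hidden layers \cite{DV21} and with two \cite{CGKM22}. For one hidden layer there are lower bounds against correlational statistical queries \cite{GGJ20,DKKZ20}, while positive combinations of ReLUs were recently shown to be learnable in polynomial time \cite{DDWZ26,Zhe26}.

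The work closest to ours starts with the CLWE problem of Bruna, Regev, Song and Tang \cite{BRST21}. They gave a quantum reduction to it from the gap shortest vector problem (GapSVP), building on \cite{Reg09,PRS17}. Song, Zadik and Bruna \cite{SZB21} applied a periodic function to CLWE labels and deduced that periodic neurons are hard to learn under small adversarial noise. The two additional ideas in \cite{LZZ25} are that fresh Gaussian noise masks the CLWE error, and that a truncated triangle wave is exactly a small ReLU network. We keep all three of these ideas. We know of no later simplification of the proof in \cite{LZZ25}. Finally, Gupte, Vafa and Vaikuntanathan \cite{GVV22} reduced Learning with Errors (LWE) to CLWE, and so obtained classical hardness of CLWE from \cite{Pei09,BLP13}.

\subsection{Contribution}
We give a short proof of the following result.

\begin{theorem}[Informal; see Theorems~\ref{thm:main} and~\ref{thm:classical}]
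A polynomial-time weak learner for one hidden layer networks of width $\omega(\sqrt{d\log d})$, under Gaussian inputs and polynomially small Gaussian noise, yields a polynomial-time quantum algorithm for $\mathrm{GapSVP}$ with a polynomial factor. In fact width $d^c$ suffices for any constant $c>0$, and the algorithm can be made classical.
\end{theorem}

The first sentence is the main theorem of \cite{LZZ25}. Granting the CLWE theorem that they cite, our proof of it takes about a page. The second sentence could also be extracted from \cite{LZZ25} and \cite{GVV22} by padding the dimension. What we add is a self-contained proof of it, which uses no hardness theorem for LWE or CLWE and imports only the LLL algorithm.

\subsection{Organization}
Section~\ref{sec:prelim} fixes definitions, and Section~\ref{sec:main} states the results and compares the proofs. Section~\ref{sec:clwe} contains the whole proof of the theorem of \cite{LZZ25}. Section~\ref{sec:classical} is needed only to remove the CLWE citation and obtain the stronger statement.

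\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
Let $\T=\R/\Z$, and let $\T_q\subset\T$ be the subgroup of multiples of $1/q$. Real numbers are reduced modulo $1$ wherever an element of $\T$ is expected. For a vector or matrix over $\T$, we write $\|\cdot\|_\infty$ for the largest distance of an entry from $\Z$. Lipschitz constants on tori refer to this distance. The total variation distance between two Gaussians of equal variance satisfies
\begin{equation}\label{eq:tv}
\TV\bigl(\cN(\mu,\sigma^2),\cN(\mu',\sigma^2)\bigr)
=\Pr_{g\sim\cN(0,1)}\Bigl[|g|\le\frac{|\mu-\mu'|}{2\sigma}\Bigr]\le\frac{|\mu-\mu'|}{2\sigma}.
\end{equation}

A \emph{test} is a polynomial-time randomized algorithm with output in $[-1,1]$. We identify it with the function that maps an input to the expected output. As is customary, parameters are assumed to be efficiently computable, and we treat real arithmetic and sampling from one-dimensional uniform, Gaussian and discrete Gaussian laws as exact.

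\subsection{PAC-learning with Gaussian inputs}
The one hidden layer networks of width $k$ form the class
\[
\cF_k=\Bigl\{x\mapsto\sum_{j=1}^k a_j(\langle w_j,x\rangle+\theta_j)_+ \;:\; a_j,\theta_j\in\R,\ w_j\in\R^d\Bigr\}.
\]

\begin{definition}[Weak learning]
An algorithm $\cA$ \emph{$\varepsilon$-weakly learns $\cF_k$ under noise $\sigma$} if the following holds for all large $d$ and all $f\in\cF_k$. Given $m$ independent samples $(x,f(x)+\xi)$, with $x\sim\cN(0,I_d)$ and $\xi\sim\cN(0,\sigma^2)$ independent, it outputs with probability at least $2/3$ a hypothesis $h:\R^d\to\R$ such that
\begin{equation}\label{eq:weak}
\E_x\bigl[(h(x)-f(x))^2\bigr]\le\mathrm{Var}_x(f(x))-\varepsilon .
\end{equation}
\end{definition}

The hypothesis need not be a network. The learner is \emph{polynomial-time} if $m$, its running time and the time to evaluate $h$ are all $\poly(d)$. We enforce these time bounds on every input by a clock, with default value $0$. We always take $\varepsilon\le1$.

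\subsection{Worst-Case Lattice Problems}
An invertible $n\times n$ matrix $B$ is a basis of the lattice $B\Z^n$, and $\lambda_1(B)$ is the Euclidean length of a shortest nonzero lattice vector. In $\mathrm{GapSVP}$ with factor $\alpha(n)$, the input is a rational basis $B$ and a rational threshold $\rho>0$. The task is to distinguish $\lambda_1(B)<\rho$ from $\lambda_1(B)\ge\alpha(n)\rho$.

\subsection{Continuous Learning with Errors (CLWE)}
Let $X\in\R^{M\times d}$ have i.i.d.\ $\cN(0,1)$ entries. Independently, let $w$ be uniform on the sphere of radius $\gamma$ in $\R^d$, let $e\sim\cN(0,\beta^2I_M)$, and let $u$ be uniform on $\T^M$. The problem $\mathrm{CLWE}_{\beta,\gamma}$ is to distinguish $(X,\,Xw+e \bmod 1)$ from $(X,u)$. The \emph{advantage} of an algorithm is the difference between its two acceptance probabilities.

\begin{theorem}[{\cite[Corollary 3.2]{BRST21}}]\label{thm:clwe}
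Let $\gamma=2\sqrt d$ and $1/\poly(d)\le\beta\le1/3$. If a polynomial-time algorithm with $M=\poly(d)$ samples has advantage $1/\poly(d)$ for $\mathrm{CLWE}_{\beta,\gamma}$, then $\mathrm{GapSVP}$ with some polynomial factor has a polynomial-time quantum algorithm.
\end{theorem}

In the normalization of \cite{BRST21}, our parameters are $\sqrt{2\pi}\beta$ and $\sqrt{2\pi}\gamma$.

\section{Main Result}\label{sec:main}

\begin{theorem}[{\cite[Theorem 3.1]{LZZ25}}]\label{thm:main}
Let $\sigma,\varepsilon\ge1/\poly(d)$ and $k=\omega(\sqrt{d\log d})$. If a polynomial-time algorithm $\varepsilon$-weakly learns $\cF_k$ under noise $\sigma$, then $\mathrm{GapSVP}$ with some polynomial factor has a polynomial-time quantum algorithm.
\end{theorem}

The self-contained argument proves the following statement, which contains Theorem~\ref{thm:main} by taking $c=1/2$.

\begin{theorem}\label{thm:classical}
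Let $\sigma,\varepsilon\ge1/\poly(d)$, let $c\in(0,1]$ be a constant, and let $k\ge d^c$ for all large $d$. If a polynomial-time algorithm $\varepsilon$-weakly learns $\cF_k$ under noise $\sigma$, then $\mathrm{GapSVP}$ with some polynomial factor has a polynomial-time classical randomized algorithm.
\end{theorem}

As in \cite{LZZ25}, the polynomial factor depends on $\sigma$, $\varepsilon$ and the learner's sample size. Our proofs only need the learner to succeed on truncated triangle waves of one linear form, so they also give the version for that subclass, \cite[Theorem 5.4]{LZZ25}.

\subsection{Proof Sketch and Comparison with \cite{LZZ25}}
The proof in \cite{LZZ25} first converts a network learner into a learner for periodic neurons. It then solves CLWE by comparing two empirical squared losses. To justify the comparison, it relates population losses under four distributions, shows that a wrapped Gaussian is nearly uniform, and applies Bernstein's inequality under each hypothesis.

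We look at correlation instead of loss. A successful hypothesis has correlation at least $\varepsilon/2$ with the target, and every hypothesis has correlation exactly zero with independent centered labels. One held-out sample does not suffice to exploit this, because the learner's failed runs may contribute a large negative correlation. The product over \emph{two} held-out samples has the squared correlation as its mean, so failed runs do no harm. Nothing has to be estimated, and the trivial loss never has to be computed. This removes the intermediate learning problem, the loss comparisons, the wrapped Gaussian estimate and the concentration bounds. Using a learner as a distinguisher is a standard idea \cite{KV94,KL17}, as is estimating a square by two independent copies.

The resulting test is Lipschitz in the labels. This property absorbs the CLWE error in Section~\ref{sec:clwe}. It also absorbs every rounding error in Section~\ref{sec:classical}, where we therefore never have to produce errors with a prescribed distribution.

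\section{CLWE Reduction to One Hidden Layer Neural Networks}\label{sec:clwe}

Let $\phi(t)=\mathrm{dist}(t+\frac14,\Z)-\frac14$ be the triangle wave. It is $1$-periodic and $1$-Lipschitz, is bounded by $1/4$, vanishes on $\Z$, and has mean zero over a period.

Let $\cA$ be a polynomial-time algorithm that $\varepsilon$-weakly learns $\cF_k$ under noise $\sigma$ from $m$ samples, where $\varepsilon\ge1/\poly(d)$. Put
\[
M=m+2,\qquad L=1+m/\sigma,\qquad \delta=\varepsilon^2/7 .
\]

\noindent\textit{Definition of the test $T$.} The input is a matrix $X\in\R^{M\times d}$ with rows $x_1,\dots,x_M$, and a vector $b\in\T^M$.
\begin{enumerate}
\item Run $\cA$ on $(x_i,\phi(b_i)+\xi_i)_{i\le m}$, with fresh i.i.d.\ $\xi_i\sim\cN(0,\sigma^2)$. Let $h$ be its hypothesis, clipped to $[-1,1]$.
\item Output $h(x_{m+1})\phi(b_{m+1})\cdot h(x_{m+2})\phi(b_{m+2})$.
\end{enumerate}

\begin{lemma}\label{lem:test}
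Let $\gamma=\gamma(d)\ge1$ satisfy $k=\omega(\gamma\sqrt{\log d})$. For all large $d$:
\begin{enumerate}
\item[(a)] for every $X$, we have $\E\,T(X,u)=0$ when $u$ is uniform on $\T^M$;
\item[(b)] for every $X$, the function $T(X,\cdot)$ is $L$-Lipschitz;
\item[(c)] for every $w$ with $\|w\|_2\le\gamma$, we have $\E\,T(X,Xw)\ge\delta$ when $X$ is standard Gaussian.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The factor $\phi(u_{m+2})$ has mean zero and is independent of the other factors.

(b) Move each entry of $b$ by at most $\eta$. By \eqref{eq:tv}, the law of the training labels moves by at most $m\eta/(2\sigma)$ in total variation, which changes the expected output by at most $m\eta/\sigma$. The last two entries change the output by at most $\eta$.

(c) Let $R=\lfloor(k-2)/4\rfloor$. The function $\phi_R=\phi\cdot\mathbf 1_{[-R,R]}$ is continuous and piecewise linear, vanishes to the left of $-R$, and has $4R+2$ breakpoints $t_j$. Hence $\phi_R(t)=\sum_j a_j(t-t_j)_+$, where $a_j$ is the change of slope at $t_j$. So $f(x)=\phi_R(\langle w,x\rangle)$ belongs to $\cF_k$.

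Run $T$ on $(X,Xw)$, but with every $\phi(b_i)$ replaced by $f(x_i)$. This changes nothing unless some $|\langle w,x_i\rangle|$ exceeds $R$, an event of probability at most $2Me^{-R^2/(2\gamma^2)}=d^{-\omega(1)}$. In the modified run, the conditional mean of the output given $h$ is $(\E_x[hf])^2\ge0$. Moreover $\cA$ receives genuine samples from $f$, and clipping does not increase the error, so \eqref{eq:weak} holds with probability at least $2/3$. When it holds,
\[
2\,\E_x[hf]=\E_x[h^2]+\E_x[f^2]-\E_x[(h-f)^2]\ge\varepsilon .
\]
Therefore $\E\,T(X,Xw)\ge\frac23(\varepsilon/2)^2-d^{-\omega(1)}\ge\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\gamma=2\sqrt d$ and $\beta=\delta/(2LM)\ge1/\poly(d)$. The CLWE error satisfies $\E\|e\|_\infty\le M\beta$, so Lemma~\ref{lem:test} gives
\[
\E\,T(X,Xw+e)\ge\delta-LM\beta=\delta/2,\qquad \E\,T(X,u)=0 .
\]
Run $T$ once, and on output $y$ accept with probability $(1+y)/2$. This has advantage at least $\delta/4$ for $\mathrm{CLWE}_{\beta,\gamma}$, and Theorem~\ref{thm:clwe} applies.
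\end{proof}

\section{A Classical Reduction without CLWE}\label{sec:classical}

We now derive Theorem~\ref{thm:classical} from Lemma~\ref{lem:test}, without using Theorem~\ref{thm:clwe}. We turn $T$ into a test for random linear equations, and then run that test on a random linear image of the lattice basis.

Let $n$ be the dimension of the lattice, assumed large, and set
\[
d=n^{\lceil3/c\rceil},\qquad N=4n^2,\qquad q=8^n .
\]
Then $N\le d$ and $k\ge n^3$, so Lemma~\ref{lem:test} applies with $\gamma=N$. The quantities $M$, $L$ and $1/\delta$ are $\poly(n)$. We write $\negl$ for a quantity of size $n^{-\omega(1)}$. Throughout, $u\in\T^M$, $U\in\T^{M\times N}$ and $s\in\Z_q^n$ are uniform and independent of everything else.

\subsection{Two standard facts about lattices}
The first is a form of the smoothing lemma of \cite{MR07}.

\begin{lemma}\label{lem:smooth}
Let $B$ be an $r\times r$ basis with $\lambda_1(B)\ge\sqrt r$, and let $y\sim\cN(0,I_r)$. Then $B^\top y\bmod1$ is within $2^{-r}$ of uniform on $\T^r$ in total variation.
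\end{lemma}

\begin{proof}
The Fourier coefficient of its density at $a\in\Z^r$ is $e^{-2\pi^2\|Ba\|_2^2}$. Open balls of radius $\sqrt r/2$ around lattice points are disjoint, so at most $(2j+3)^r$ lattice points have norm in $[j\sqrt r,(j+1)\sqrt r)$. The density therefore differs from $1$ by at most $\sum_{j\ge1}\bigl((2j+3)e^{-2\pi^2j^2}\bigr)^r\le\sum_{j\ge1}4^{-jr}\le2^{-r}$.
\end{proof}

\begin{lemma}\label{lem:lll}
Given a rational lattice of dimension $n$, one can compute in polynomial time a basis $B$ in which every shortest nonzero vector $Ba$ has $\|a\|_1\le4^n$.
\end{lemma}

\begin{proof}
The LLL algorithm \cite{LLL82} returns in polynomial time a basis whose Gram--Schmidt vectors and coefficients satisfy $\|B_1\|_2\le2^{n/2}\|B_i^*\|_2$ and $|\mu_{ji}|\le1/2$. The coefficient of $B_i^*$ in $Ba$ is $a_i+\sum_{j>i}\mu_{ji}a_j$. Since $\|Ba\|_2\le\|B_1\|_2$, it is at most $2^{n/2}$ in absolute value. Thus $\sum_{j\ge i}|a_j|\le2^{n/2}+\frac32\sum_{j>i}|a_j|$, and iterating gives $\|a\|_1\le2^{n/2}2^n$.
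\end{proof}

\subsection{A test for random linear equations}
We first pass from Gaussian to uniform inputs, using the Gaussian preimage sampling of \cite{GVV22}.

\begin{lemma}\label{lem:uniform}
There is a test $T'$ on $\T^{M\times N}\times\T^M$, $\poly(n)$-Lipschitz in both arguments, such that $\E\,T'(A,u)=0$ for every $A$, and $\E\,T'(U,Uz)\ge\delta/3$ for every $z\in\{0,1\}^N$.
\end{lemma}

\begin{proof}
Let $\tau=\delta/(2LN)$. On input $(A,b)$, draw an $M\times N$ matrix $E$ with i.i.d.\ entries uniform on $[0,\tau]$. For $j\le N$, draw the entries $X_{ij}$ independently from $\cN(0,1)$ conditioned on
\[
2nX_{ij}\equiv A_{ij}+E_{ij}\pmod 1 .
\]
This is a one-dimensional discrete Gaussian. Fill the other $d-N$ columns of $X$ with fresh standard Gaussians, and run $T(X,b)$.

Moving $A$ by $\eta$ moves the law of $A+E$ by at most $MN\eta/\tau$ in total variation, so $T'$ is $\poly(n)$-Lipschitz in $A$. The Lipschitz bound in $b$ and the identity $\E\,T'(A,u)=0$ are inherited from $T$.

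Now let $A=U$, so that $A+E$ is uniform. If the entries of $A+E$ were instead i.i.d.\ copies of $2ng\bmod1$ with $g\sim\cN(0,1)$, then $X$ would be exactly standard Gaussian. By Lemma~\ref{lem:smooth} with basis $2nI_N$, applied to each row, $X$ is therefore within $\negl$ of standard Gaussian in total variation. The vector $w=2n(z,0)\in\R^d$ has $\|w\|_2\le N$ and $Xw\equiv Uz+Ez$, where $\|Ez\|_\infty\le N\tau$. By Lemma~\ref{lem:test},
\[
\E\,T'(U,Uz)\ge\E\,T(X,Xw)-LN\tau\ge\delta/2-\negl.\qedhere
\]
\end{proof}

Next we pass from binary to uniform secrets, by the low-rank substitution of Goldwasser, Kalai, Peikert and Vaikuntanathan \cite{GKPV10}. As in \cite{AKPW13}, the losses stay polynomial because the number of samples is fixed in advance.

\begin{lemma}\label{lem:hybrid}
There is a test $G$ on $\T_q^{M\times n}\times\T^M$, $K$-Lipschitz in its second argument with $K=\poly(n)$, such that for uniform $C\in\T_q^{M\times n}$,
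\[
\E\,G(C,u)-\E\,G(C,Cs)\ge\Delta:=\delta/(8N).
\]
\end{lemma}

\begin{proof}
Let $z\in\{0,1\}^N$, $s_0\in\Z_q^n$ and $S\in\Z_q^{n\times N}$ be independent and uniform. The test
\[
F(C,A)=\tfrac12\,\E_{z,s_0}\bigl[T'(A,Az)-T'(A,Cs_0)\bigr]
\]
is $\poly(n)$-Lipschitz in $A$. We show that it separates $A=U$ from $A=CS$.

Except with probability $2^{-n}$, some entry of $s_0$ is odd, hence invertible modulo $q$. Then $Cs_0$ is uniform on $\T_q^M$, which is the law of $u$ rounded down to $\T_q^M$. Rounding moves $u$ by at most $1/q$, so $\E\,T'(U,Cs_0)=\negl$. Hence $\E\,F(C,U)\ge\delta/6-\negl$.

For distinct $z,z'\in\{0,1\}^N$ the vector $S(z-z')$ is uniform on $\Z_q^n$. So the $\chi^2$-divergence from uniform of the law of $Sz$ given $S$ has mean at most $q^n2^{-N}=2^{-n^2}$. By Cauchy--Schwarz, $(S,Sz)$ is within $\negl$ of $(S,s_0)$ in total variation; this is the leftover hash lemma \cite{HILL99}. Hence $\E\,F(C,CS)=\negl$.

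Finally, choose $j$ uniformly from $\{1,\dots,N\}$ and let
\[
G(C,b)=\E_{j,S,U}\,F\bigl(C,[\,CS_1,\dots,CS_{j-1},\,b,\,U_{j+1},\dots,U_N\,]\bigr),
\]
where subscripts denote columns. This test inherits the Lipschitz bound of $F$. The average over $j$ telescopes:
\[
\E\,G(C,u)-\E\,G(C,Cs)=\frac{\E\,F(C,U)-\E\,F(C,CS)}{N}\ge\Delta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:classical}}
The use of an exponential modulus to avoid quantum computation is due to Peikert \cite{Pei09}. The device of multiplying one basis vector by a prime comes from \cite{GMSS99,Reg04}.

\begin{proof}
Let $p$ be the least prime above $4K/\Delta$, and let $\rho=\Delta/(4KMp)$. Both $p$ and $1/\rho$ are $\poly(n)$. We solve $\mathrm{GapSVP}$ with factor $n/\rho$. After rescaling, the task is to distinguish $\lambda_1(B)<\rho$ from $\lambda_1(B)\ge n$. We may assume that $B$ is as in Lemma~\ref{lem:lll}, which also settles bounded $n$ by enumeration.
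\medskip

\noindent\textit{Definition of the algorithm.} For $i\in\{1,\dots,n\}$, consider this experiment.
\begin{enumerate}
\item Draw a standard Gaussian $Y\in\R^{M\times n}$ and put $W=YB\bmod1$.
\item Let $V$ be $W$ with its $i$th column $W_i$ multiplied by $p$.
\item Let $C$ be $V$ with every entry rounded down to $\T_q$.
\end{enumerate}
Define
\[
D_i=\E\bigl[G(C,Cs+W_i)-G(C,Cs)\bigr].
\]
By Chebyshev's inequality and a union bound, $O(n/\Delta^2)$ trials for each $i$ estimate all the $D_i$ within $\Delta/8$, with probability at least $2/3$. The algorithm answers ``$\lambda_1(B)\ge n$'' exactly when all the estimates exceed $\Delta/2$. Its correctness follows from the two cases below.
\medskip

\noindent\textbf{Case I: $\lambda_1(B)\ge n$.} We show that $D_i\ge3\Delta/4-\negl$ for every $i$. By Lemma~\ref{lem:smooth} we may take $W$ to be uniform, at a cost of $\negl$. Then $C$ is uniform too. Let $\bar u$ be $u$ rounded down to $\T_p^M$. Adding $\bar u$ to $W_i$ preserves the law of $W$, and it leaves $C$ unchanged because $p\bar u=0$. Hence
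\[
\E\,G(C,Cs+W_i)=\E\,G(C,Cs+W_i+\bar u)\ge\E\,G(C,Cs+W_i+u)-K/p .
\]
The last expectation equals $\E\,G(C,u)$, and $K/p\le\Delta/4$. Lemma~\ref{lem:hybrid} gives the claim.
\medskip

\noindent\textbf{Case II: $\lambda_1(B)<\rho$.} We show that $D_i\le\Delta/4+\negl$ for some $i$. Let $v=Ba$ be a shortest nonzero lattice vector. Since $v/p$ is not in the lattice, some $a_i$ is not divisible by $p$. Fix this $i$, and choose $1\le\ell<p$ with $\ell a_i\equiv1\pmod p$. Let $s^*\in\Z^n$ be $\ell a$ with its $i$th entry replaced by $(\ell a_i-1)/p$. Then $\|s^*\|_1\le p4^n$, and
\[
Vs^*+W_i=W(\ell a)=\ell\,Yv \pmod 1 .
\]
Since $\|C-V\|_\infty\le1/q$ and $\E\|Yv\|_\infty\le M\rho$, we get
\[
\E\|Cs^*+W_i\|_\infty\le pM\rho+p4^n/q=\Delta/(4K)+\negl .
\]
Replacing $s$ by $s+s^*$ does not change its law. Therefore
\[
D_i=\E\bigl[G(C,Cs+Cs^*+W_i)-G(C,Cs)\bigr]\le K\,\E\|Cs^*+W_i\|_\infty\le\Delta/4+\negl.\qedhere
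\]
\end{proof}

\section{Conclusions}
One run of a weak learner and two held-out samples give a Lipschitz test that separates linear phases from random ones. This is all that the theorem of \cite{LZZ25} requires beyond the hardness of CLWE, and the same test also decides $\mathrm{GapSVP}$ by an elementary classical reduction. The noise level enters only through the Lipschitz constant $L=1+m/\sigma$. In particular, Lemma~\ref{lem:test} holds for every $\sigma>0$ with the same width, but it gives no hardness result when $\sigma=0$.

\end{document}
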